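\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Garble}{\mathsf{Garble}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Keys}{\mathrm{Keys}}
\newcommand{\esep}{\mathrm{err}^{\mathrm{sep}}_\lambda}
\newcommand{\esh}{\mathrm{err}^{\mathrm{sh}}_\lambda}

\title{Parameter Sharing under Independently Missing Features:\\
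A Cryptographic Dichotomy for Efficiently Samplable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertical federation of $K$ clients faces $2^K$ patterns of missing feature blocks. Methods such as \texttt{LASER-VFL} replace the separate predictors for these patterns by one model with shared parameters. We characterize when this can always be done at little cost in accuracy, for efficiently samplable classification data, independently missing blocks, and models measured by circuit size. There are only two possibilities. In the first, polynomial-size shared models come within any fixed $\varepsilon>0$ of the average error of polynomial-size separate predictors, on every such problem. In the second, every missing rate in $(0,1)$ has a problem, with one bit per client, on which sharing fails completely for infinitely many $K$: the separate predictors have negligible error, while every polynomial-size shared model has negligible advantage over a coin flip. The second case holds if and only if there is a public-key encryption scheme with uniformly random public keys, correct and secure against circuits on infinitely many lengths, whose secret keys need not be efficiently generated. In particular, it holds under the learning with errors assumption. The proof uses a critical branching process to turn the missingness pattern into public keys that were unknown when the data was generated.
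\end{abstract}

\section{Introduction}

In vertical federated learning (VFL), the features of a sample $\x=(\x_1,\dots,\x_K)$ are divided among $K$ clients, who cooperate to predict its label $y$. Often only the clients in some set $\I\subseteq[K]$ observe their blocks. We call $\I$ the \emph{mask}. The prediction must then be made from $\x_\I\coloneqq(\x_k\colon k\in\I)$, so a single data distribution gives rise to exponentially many prediction tasks.

\paragraph{Separate predictors and shared parameters.}
\citet{valdeira} compare two ways of serving these tasks. Their \texttt{Combinatorial} baseline keeps a separate predictor for each mask, at an exponential cost in memory. Their method, \texttt{LASER-VFL}, keeps one representation model $\bm f_i$ and one fusion model $g_i$ per client, and lets client $k\in\I$ predict with
\begin{equation}\label{eq:laser}
g_k\Big(\frac1{|\I|}\sum_{i\in\I}\bm f_i(\x_i)\Big).
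\end{equation}
In their experiments, the shared model is usually the more accurate of the two. Their theory concerns the convergence of training. It leaves open whether a shared model of moderate size can even express predictors as good as the separate ones.

There is a reason to expect that it can. All the tasks come from one distribution, and by uniform convergence a polynomial number of complete samples determines a nearly optimal small predictor for every mask. The $2^K$ predictors thus contain only a polynomial amount of useful information, and counting bits cannot rule out sharing. We therefore ask:
\begin{center}
\emph{When blocks go missing independently, can one model of polynomial size\\ always match a separate polynomial-size predictor for each mask?}
\end{center}
We show that, for efficiently samplable data, this is equivalent to a question in cryptography. The relevant object is public-key encryption in which the public key is a uniformly random string and a short secret key merely has to exist. We call it \emph{uniform-key encryption} (Definition~\ref{def:uke}). It follows from the learning with errors (LWE) assumption.

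\paragraph{Our contributions.}
Below, models are Boolean circuits, errors are averaged over the mask, and blocks are missing independently of one another and of the data.
\begin{itemize}[leftmargin=1.5em]
\item From any uniform-key encryption scheme and any given missing rate in $(0,1)$, we construct an efficiently samplable problem with one bit per client on which sharing fails completely (Theorem~\ref{thm:hard}). Small separate predictors have negligible error, and every polynomial-size shared model has error negligibly close to $1/2$. The bound holds for every architecture, with unlimited training data and training time.
\item We prove a converse (Theorem~\ref{thm:converse}). If sharing loses even a small constant in accuracy on some efficiently samplable problem, then that problem yields a uniform-key encryption scheme on infinitely many lengths.
\item Together these give a dichotomy (Theorem~\ref{thm:main}). Either sharing works on all efficiently samplable problems at all rates, or each rate in $(0,1)$ has a problem on which it fails completely for infinitely many $K$.
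\end{itemize}

\paragraph{Related work.}
Sharing across missingness patterns is known to work under structural assumptions, such as Gaussian features~\citep{neumiss}, sparse differences between the models of different patterns~\citep{stempfle}, or a partition of the patterns into cells with a common regression function~\citep{ma}. The lower bounds of \citet{ayme} concern the number of samples, and the computational limits studied by \citet{verchand} concern the cost of estimation. Neither restricts the size of a model whose designer knows the distribution. We are not aware of an earlier superpolynomial lower bound for unrestricted shared models, or of a characterization of when one holds.

Obstacles in learning have been converted into cryptography before, for robust classification by \citet{dnv} and for learning from the code of a sampler by \citet{lmp}. The difficulty specific to missing features is that the data must be generated without knowing the mask, and the mask can do nothing but delete coordinates independently. Appendix~\ref{sec:credit} discusses the closest cryptographic work and the sources of our tools.

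\section{Definitions and Preliminaries}

All objects are indexed by an integer $\lambda$, and ``polynomial'' means polynomial in $\lambda$. Circuits are nonuniform, and their size counts gates and outputs. They include finite-precision neural networks and any polynomial-time inference procedure with polynomially many stored bits. For an infinite set $\Lambda\subseteq\mathbb N$, a sequence is \emph{negligible on $\Lambda$} if, for every $c$, it is at most $\lambda^{-c}$ for all large $\lambda\in\Lambda$. Two sequences of distributions are \emph{indistinguishable on $\Lambda$}, written $\approx$, if the acceptance probabilities of every polynomial-size circuit on them differ negligibly on $\Lambda$.

A \emph{problem} is a sequence of distributions of $(\x,y,\I)$, where each block is a bit string and $y$ lies in a fixed finite set $\mathcal Y$. Write $z\coloneqq(\I,\x_\I)$ for the observed input. The best errors of separate predictors of size $s$ and of a shared model of size $S$ are
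\[
\esep(s)\coloneqq\E_\I\Big[\min_{\mathrm{size}(h)\le s}\Prob\big(h(\x_\I)\ne y\mid\I\big)\Big],
\qquad
\esh(S)\coloneqq\min_{\mathrm{size}(H)\le S}\Prob\big(H(z)\ne y\big).
\]
The shared model sees the mask and may depend on the distribution in any way. Up to polynomial changes in size, these are the models of the form~\eqref{eq:laser}; see Appendix~\ref{sec:form}.

\begin{definition}[Success and failure of sharing]
A problem is \emph{shareable} if, for every polynomial $s$ and constant $\varepsilon>0$, there is a polynomial $S$ with $\esh(S)\le\esep(s)+\varepsilon$ for all large $\lambda$. For binary labels, sharing \emph{fails completely on $\Lambda$} if $\esep(s)$ is negligible on $\Lambda$ for some polynomial $s$, while $\frac12-\esh(S)$ is negligible on $\Lambda$ for every polynomial $S$.
\end{definition}

\begin{definition}[Uniform-key encryption]\label{def:uke}
A \emph{uniform-key encryption scheme on $\Lambda$} consists of a polynomial-size randomized circuit $\Enc(w,b)$, with key $w\in\{0,1\}^m$ and message $b\in\{0,1\}$, and a circuit $\Dec_w$ for each $w$. The sizes of all the $\Dec_w$ are bounded by one polynomial. For uniform $w$, we require that
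\begin{enumerate}[label=(\roman*),nosep]
\item $\Prob(\Dec_w(\Enc(w,b))\ne b)$ is negligible on $\Lambda$ for both values of $b$;
\item $(w,\Enc(w,0))\approx(w,\Enc(w,1))$ on $\Lambda$.
\end{enumerate}
\end{definition}

Longer messages are encrypted bit by bit with independent coins, which preserves (ii) by a hybrid argument. We write $\Enc(w,\sigma;r)$ to display the coins $r$. We may assume $m\ge1$.

Definition~\ref{def:uke} is the dense encryption of \citet{dsp} with the key generation algorithm dropped. The dual-Regev scheme~\citep{gpv} is an example. Its key is a uniform pair $(A,u)\in\mathbb Z_Q^{\lambda\times D}\times\mathbb Z_Q^\lambda$, where we take $Q$ to be a power of two of polynomial size and $D=2\lambda\log_2Q$. The ciphertext is $(s^\top A+e^\top,\ s^\top u+e'+bQ/2)$ for uniform $s$ and small noise $e,e'$. By the leftover hash lemma, all but a negligible fraction of keys admit a $t\in\{0,1\}^D$ with $At=u$, and this $t$ decrypts. Security is the decisional LWE assumption~\citep{regev} against circuits. Under that assumption, we may take $\Lambda=\mathbb N$.

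We also use garbled circuits. For a circuit with $j$ inputs, a \emph{label table} $L$ has two strings $L_{i,0},L_{i,1}$ for each input $i$, and $L[u]\coloneqq(L_{1,u_1},\dots,L_{j,u_j})$.

\begin{fact}[Garbling]\label{fact:garble}
Suppose that two sequences of distributions are sampled by polynomial-size circuits, are indistinguishable on $\Lambda$, and have total variation distance at least $1/2$ for all large $\lambda\in\Lambda$. Then there are polynomial-size procedures for sampling label tables, garbling, and evaluating, with these properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The law of $L$ depends only on $\lambda$ and the number of inputs.
\item $\Eval(\Garble(C,L),L[u])=C(u)$ always.
\item If polynomial-size circuits $C,C'$ have equal sizes and equal input and output lengths, and $C(u)=C'(u)$, then $(\Garble(C,L),L[u])\approx(\Garble(C',L),L[u])$ on $\Lambda$.
\end{enumerate}
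\end{fact}

The hypothesis gives a pseudorandom generator~\citep{goldreich,hill}, and the conclusion is the construction of \citet{yao} applied to a universal circuit; see \citet{bhr}. For nonuniform circuits these reductions treat each $\lambda$ separately. They have polynomial loss, so they also preserve subexponential security. The two distributions in Definition~\ref{def:uke}(ii) satisfy the hypothesis, since $\Dec_w$ tells them apart. Garbling therefore requires no further assumption.

\section{Our construction}\label{sec:construction}

Fix a uniform-key encryption scheme with key length $m$, and an observation probability $p$.

\paragraph{Key idea.}
We want the observed features to be an encryption of $y$ under a key determined by the mask. A separate predictor can store the decryption circuit for its own key, whereas a shared model keeps meeting new keys. Suppose the mask always kept exactly one client from each of $m$ pairs. We could then give the two labels of input $i$ to pair $i$, and garble the map $w\mapsto\Enc(w,y)$. An independent mask often keeps both clients of a pair, and garbling then guarantees nothing. Spreading each label over many clients does not force an exclusive choice either, because the two events that a label can be recovered are increasing and hence positively correlated.

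We instead let the mask select a small random \emph{set} of keys. Keep each vertex of a binary tree of depth $m$ with probability $1/2$. This branching process is critical: it reaches depth $m$ with probability of order $1/m$, and the expected number of leaves that it reaches is bounded. Each such leaf spells out a key. The tree has exponential size, but the part explored is small. We can therefore fold the tree onto a graph of polynomial size in which, with good probability, no vertex is used twice.

\subsection{Selecting keys by critical percolation}

Consider a graph with layers $0,\dots,m$. Layer $0$ is a single root, and each other layer has $W\coloneqq500m^3$ vertices. Every vertex $v$ outside the last layer has successors $\gamma_0(v),\gamma_1(v)$ in the next layer. A binary string $u$ of length at most $m$ describes a path from the root, and $v(u)$ denotes its endpoint.

Let $O$ be a set of vertices. A string $u$ is \emph{reached} if $v(u')\in O$ for every proper prefix $u'$ of $u$. It is \emph{alive} if, in addition, $v(u)\in O$. Let $\Keys(O)$ be the set of alive strings of length $m$. We say that $O$ \emph{collides} if two distinct reached strings have the same endpoint. Having a key and colliding are both increasing properties of $O$. Let $O_q$ contain each vertex independently with probability $q$, and put $q_+\coloneqq\frac12(1+\frac1m)$.

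\begin{lemma}[Keys are likelier than collisions]\label{lem:perc}
The successors can be chosen so that $\alpha\coloneqq\Prob(\Keys(O_{1/2})\ne\varnothing)$ and $\beta\coloneqq\Prob(O_{q_+}\text{ collides})$ satisfy $\alpha-\beta\ge1/(4m)$.
\end{lemma}

We fix such a graph.

\subsection{Encrypting under the selected keys}

Given a message $\sigma$, we create a string $B_v$ for each vertex. First sample independent label tables $L_v$, with $j+1$ inputs for a vertex in layer $j$, and independent encryption coins $r_v$ for the last layer. For $v$ in layer $j$ and $u\in\{0,1\}^j$, define
\begin{equation}\label{eq:circuits}
C_v(0u)\coloneqq\bm 0,
\qquad
C_v(1u)\coloneqq
\begin{cases}
\big(L_{\gamma_0(v)}[1u0],\ L_{\gamma_1(v)}[1u1]\big)&\text{if }j<m,\\
\Enc(u,\sigma;r_v)&\text{if }j=m.
\end{cases}
\end{equation}
Pad these circuits to a common size, independent of the values they store and large enough for any constant output. Let $B_v\coloneqq\Garble(C_v,L_v)$, with $L_v[1]$ appended when $v$ is the root. A circuit stores only the label tables of its successors, whose size does not depend on their circuits, so all sizes remain polynomial. We pad all $B_v$ to a common length $n$.

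\begin{lemma}[What the strings reveal]\label{lem:reveal}
Assume that the scheme satisfies Definition~\ref{def:uke} on $\Lambda$.
\begin{enumerate}[label=(\roman*),nosep]
\item A polynomial-size circuit computes $\Enc(w,\sigma;r_{v(w)})$ from $w$ and the strings $B_v$ on its path.
\item There is a polynomial-size randomized circuit $\Sim$ such that, for every sequence of messages $\sigma$ of a given polynomial length and of noncolliding sets $O$,
\[
(B_v)_{v\in O}\approx\Sim\big(O,(\Enc(w,\sigma))_{w\in\Keys(O)}\big)\quad\text{on }\Lambda,
\]
where the encryptions use independent coins.
\end{enumerate}
\end{lemma}

\subsection{One bit per client}

We spread each $B_v$ over $M$ clients. For a matrix $G\in\mathbb F_2^{M\times(n+t)}$, they receive the bits of $G(B_v,\rho)$, where $\rho\in\mathbb F_2^t$ is fresh and uniform. Let $J\subseteq[M]$ be the observed clients of this group, and $G_J$ the corresponding rows. The vertex is \emph{readable} if $G_J$ has rank $n+t$, in which case $B_v$ can be recovered linearly. It is \emph{hidden} if the last $t$ columns of $G_J$ have rank $|J|$, in which case the observed bits are uniform whatever $B_v$ is. It is \emph{exposed} if it is not hidden. Every readable vertex is exposed.

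\begin{lemma}[Tuning to criticality]\label{lem:bits}
Let $J$ contain each element independently with probability $p\in(0,1)$. There are $M,t$, polynomial in $n$, $m$, and $1/(p(1-p))$, and a matrix $G$, such that $\Prob(\text{readable})\ge1/2$ and $\Prob(\text{exposed})\le q_+$.
\end{lemma}

Finally, we take $R\coloneqq32\lambda m^2$ copies of the graph and set $\tau\coloneqq\lceil R(\alpha+\beta)/2\rceil$. We split the label using the scheme of \citet{shamir} over a field with $2^\nu>R$ elements, where $\nu=O(\log R)$. Any $\tau$ shares determine the label, and fewer than $\tau$ are independent of it. Algorithm~\ref{alg:data} describes the data, and Algorithm~\ref{alg:predict} the separate predictors. The number of clients is $K=R(1+mW)M$.

\begin{algorithm}[ht]
\DontPrintSemicolon
Draw a uniform bit $y$ and split it into shares $\sigma_1,\dots,\sigma_R\in\{0,1\}^\nu$ with threshold $\tau$.\;
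\For{$i=1,\dots,R$, with independent randomness,}{
Create the strings $B_{i,v}$ for the message $\sigma_i$, as in~\eqref{eq:circuits}.\;
For each $v$, give the $M$ bits of $G(B_{i,v},\rho_{i,v})$ to $M$ new clients.\;
}
\caption{Sampling $(\x,y)$}\label{alg:data}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\emph{In advance:} choose $\tau$ copies whose readable vertices have a key. For each, store one such key $w_i$ and the circuit $\Dec_{w_i}$. If there are fewer than $\tau$ such copies, always predict $0$.\;
\For{each chosen copy $i$}{
Recover the strings on the path of $w_i$ from $\x_\I$.\;
Compute the encryption of $\sigma_i$ by Lemma~\ref{lem:reveal}(i), and decrypt it.\;
}
Reconstruct $y$ from the $\tau$ shares.\;
\caption{The separate predictor for the mask $\I$}\label{alg:predict}
\end{algorithm}

\section{Guarantees}

Our results concern problems with the following two properties.

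\begin{assumption}[Efficient sampling]\label{ass:sample}
The pair $(\x,y)$ is the output of a polynomial-size circuit on uniform bits.
\end{assumption}

\begin{assumption}[Independent missingness]\label{ass:mask}
Each client $k$ belongs to $\I$ with some probability $p_k$, which may depend on $\lambda$, independently of the other clients and of $(\x,y)$.
\end{assumption}

We start with the guarantee for the construction above.

\begin{theorem}[Encryption prevents sharing]\label{thm:hard}
Suppose that a uniform-key encryption scheme exists on $\Lambda$, and let $p=p(\lambda)$ be such that $1/(p(1-p))$ is polynomially bounded. Then there is a problem satisfying Assumptions~\ref{ass:sample} and~\ref{ass:mask}, with all $p_k=p$, one bit per client, a uniform binary label, and $\lambda\le K\le\mathrm{poly}(\lambda)$, on which sharing fails completely on $\Lambda$.

Suppose further that, for some $c>0$ and all large $\lambda\in\Lambda$, circuits of size $2^{\lambda^c}$ have advantage at most $2^{-\lambda^c}$ against the scheme. Then $\esh(2^{K^{c'}})\ge\frac12-2^{-K^{c'}}$ for some $c'>0$ and all large $\lambda\in\Lambda$.
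\end{theorem}

The lower bound covers imputation followed by prediction, networks that generate weights from the mask, and retraining on stored data at inference time, provided their time and memory are polynomial. Under LWE it holds for all large $\lambda$, for instance at the missing rates $0.1$ and $0.5$ used by \citet{valdeira}. The next result shows that the cryptographic hypothesis is necessary.

\begin{theorem}[Any constant loss yields encryption]\label{thm:converse}
If a problem satisfying Assumptions~\ref{ass:sample} and~\ref{ass:mask} is not shareable, then a uniform-key encryption scheme exists on some infinite set.
\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
Among problems satisfying Assumptions~\ref{ass:sample} and~\ref{ass:mask}, exactly one of the following holds.
\begin{enumerate}[label=(\Roman*)]
\item Every problem is shareable.
\item There is an infinite set $\Lambda$ such that, for every $p\in(0,1)$, sharing fails completely on $\Lambda$ for some problem with one bit per client and all $p_k=p$.
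\end{enumerate}
Case (II) holds if and only if a uniform-key encryption scheme exists on some infinite set.
\end{theorem}

Indeed, if such a scheme exists, Theorem~\ref{thm:hard} gives (II). If none exists, Theorem~\ref{thm:converse} gives (I). The cases exclude each other because a problem on which sharing fails completely is not shareable.

One consequence makes no mention of cryptography. If sharing must lose one percentage point on some efficiently samplable problem, under any independent missingness, then at every rate in $(0,1)$ there is a problem on which it loses everything, for infinitely many $K$. The proofs of the lemmas and of Theorems~\ref{thm:hard} and~\ref{thm:converse} are in Appendix~\ref{sec:proofs}.

\section{Conclusions}

For efficiently samplable data and independently missing blocks, a general guarantee that parameter sharing matches separate predictors would refute LWE. Conversely, any such problem with a persistent constant gap can be turned into an encryption scheme. This gives some reason to expect good shared models to exist for ordinary data, although it says nothing about finding them.

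Three limitations remain. The separate predictors of Theorem~\ref{thm:hard} are small, but they cannot be trained in polynomial time, since a shared model could otherwise train one on demand. The hard distribution is tuned to the rate $p$, and we do not know whether the same hypothesis gives one distribution that is hard on a fixed interval of rates. Finally, Theorem~\ref{thm:converse} treats constant gaps, and we leave inverse-polynomial gaps open.

\begin{thebibliography}{99}
\small
\bibitem[Agrawal et~al.(2021)]{agrawal} S.~Agrawal, Y.~Ishai, E.~Kushilevitz, V.~Narayanan, M.~Prabhakaran, V.~Prabhakaran, and A.~Rosen. Secure computation from one-way noisy communication, or: anti-correlation via anti-concentration. \emph{CRYPTO}, 2021.
\bibitem[Applebaum et~al.(2010)]{abw} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem[Ayme et~al.(2022)]{ayme} A.~Ayme, C.~Boyer, A.~Dieuleveut, and E.~Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.
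\bibitem[Bellare et~al.(2012)]{bhr} M.~Bellare, V.~T. Hoang, and P.~Rogaway. Foundations of garbled circuits. \emph{ACM CCS}, 2012.
\bibitem[De~Santis and Persiano(1992)]{dsp} A.~De~Santis and G.~Persiano. Zero-knowledge proofs of knowledge without interaction. \emph{FOCS}, 1992.
\bibitem[Degwekar et~al.(2019)]{dnv} A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.
\bibitem[D\"ottling and Garg(2017)]{dg} N.~D\"ottling and S.~Garg. Identity-based encryption from the Diffie--Hellman assumption. \emph{CRYPTO}, 2017.
\bibitem[Dwork et~al.(2004)]{dnr} C.~Dwork, M.~Naor, and O.~Reingold. Immunizing encryption schemes from decryption errors. \emph{EUROCRYPT}, 2004.
\bibitem[Garg et~al.(2015)]{gikos} S.~Garg, Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography with one-way communication. \emph{CRYPTO}, 2015.
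\bibitem[Gentry et~al.(2008)]{gpv} C.~Gentry, C.~Peikert, and V.~Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. \emph{STOC}, 2008.
\bibitem[Goldreich(1990)]{goldreich} O.~Goldreich. A note on computational indistinguishability. \emph{Information Processing Letters}, 34(6), 1990.
\bibitem[Goldreich et~al.(2011)]{gnw} O.~Goldreich, N.~Nisan, and A.~Wigderson. On Yao's XOR-lemma. In \emph{Studies in Complexity and Cryptography}. Springer, 2011.
\bibitem[Gopalan et~al.(2023)]{gopalan} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\bibitem[H{\aa}stad et~al.(1999)]{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4), 1999.
\bibitem[Komargodski et~al.(2014)]{kny} I.~Komargodski, M.~Naor, and E.~Yogev. Secret-sharing for NP. \emph{ASIACRYPT}, 2014.
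\bibitem[Le~Morvan et~al.(2020)]{neumiss} M.~Le~Morvan, J.~Josse, T.~Moreau, E.~Scornet, and G.~Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. \emph{NeurIPS}, 2020.
\bibitem[Levin(1987)]{levin} L.~A. Levin. One-way functions and pseudorandom generators. \emph{Combinatorica}, 7(4), 1987.
\bibitem[Liu et~al.(2025)]{lmp} Y.~Liu, N.~Mazor, and R.~Pass. On white-box learning and public-key encryption. \emph{ITCS}, 2025.
\bibitem[Lyons et~al.(1995)]{lpp} R.~Lyons, R.~Pemantle, and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability}, 23(3), 1995.
\bibitem[Ma et~al.(2025)]{ma} T.~Ma, T.~Wang, and R.~J. Samworth. Deep learning with missing data. arXiv:2504.15388, 2025.
\bibitem[Regev(2009)]{regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56(6), 2009.
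\bibitem[Sahai and Vadhan(2003)]{sv} A.~Sahai and S.~Vadhan. A complete problem for statistical zero knowledge. \emph{Journal of the ACM}, 50(2), 2003.
\bibitem[Shamir(1979)]{shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11), 1979.
\bibitem[Stempfle et~al.(2022)]{stempfle} L.~Stempfle, A.~Panahi, and F.~D. Johansson. Sharing pattern submodels for prediction with missing values. arXiv:2206.11161, 2022.
\bibitem[Trevisan et~al.(2009)]{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem[Valdeira et~al.(2024)]{valdeira} P.~Valdeira, S.~Wang, and Y.~Chi. Vertical federated learning with missing features during training and inference. arXiv:2410.22564, 2024.
\bibitem[Verchand et~al.(2026)]{verchand} K.~A. Verchand, A.~Pensia, S.~Haque, and R.~Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
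\bibitem[Yao(1986)]{yao} A.~C. Yao. How to generate and exchange secrets. \emph{FOCS}, 1986.
\end{thebibliography}

\appendix

\section{Additional discussions}

\subsection{Closest related work and borrowed ideas}\label{sec:credit}

In secret sharing for NP, proposed by Rudich and constructed by \citet{kny}, a coalition recovers the secret with the help of a witness. That witness plays the role of our separate predictor. Their construction uses witness encryption for NP, which is not known to follow from Definition~\ref{def:uke}. The public key in the noisy-parity scheme of \citet{abw} is a random set of three-variable equations, and so resembles a mask on a fixed table of noisy parities. It is the closest precursor of a hard instance that we know, and it rests on one specific assumption. The equivalence needs a construction from an arbitrary scheme.

\citet{gikos} study what a sender can achieve over an erasure channel without interaction, including conversions between erasure channels in the spirit of Lemma~\ref{lem:bits} and limits on delivering exactly one of two messages. \citet{agrawal} achieve such a choice, with inverse-polynomial error, using ideal obfuscation. Our construction avoids the need for an exclusive choice.

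Chains of garbled circuits that release one another's labels along a tree are used by \citet{dg}, where the sender knows the path. Conditioning on one path, as in~\eqref{eq:spine}, is the size-biasing method for branching processes~\citep{lpp}. Lemma~\ref{lem:residual} is a limiting form of the boosting argument of \citet{ttv}, and its use for comparing decisions follows \citet{gopalan}. The amplification in Theorem~\ref{thm:converse} is the polarization of \citet{sv}, applied to encryption as by \citet{dnr}. To our knowledge, the new parts are the selection of keys by critical percolation and the resulting equivalence.

\subsection{Shared circuits as split networks}\label{sec:form}

A finite-precision model of the form~\eqref{eq:laser} is a shared circuit. Conversely, pad the blocks to equal length and take $\bm f_k(\x_k)=\bm e_k\otimes(1,\x_k)$, where $\bm e_k$ is the $k$th standard basis vector. For nonempty $\I$, the positions of the nonzero entries in the average of these representations determine $(\I,\x_\I)$. Each fusion model can then evaluate any shared circuit. Hence both cases of Theorem~\ref{thm:main} apply to the architecture of \texttt{LASER-VFL}, with a constant prediction on the empty mask, when its representations and fusion models may have any polynomial size. No privacy of the representations is claimed.

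\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We use two consequences of nonuniformity. First, random choices of a distinguisher that are independent of its input can be fixed, by averaging, without reducing its advantage. They need not be efficiently samplable. Second, in a hybrid argument with polynomially many steps, we may select the step with the largest advantage for each $\lambda$. It therefore suffices to bound an arbitrary sequence of single steps.

For a random string $U$ of polynomial length and a random sign $\sigma\in\{\pm1\}$, the \emph{correlation} of a $\{\pm1\}$-valued circuit $T$ is $|\E[\sigma T(U)]|$.

\begin{fact}[XOR lemma; \citealp{levin,gnw}]\label{fact:xor}
Let $\eta\in(0,1)$ be constant. Suppose that every polynomial-size circuit has correlation at most $\eta$ with $\sigma$ given $U$, for all large $\lambda\in\Lambda$. Then, for polynomially bounded $k$ and independent copies $(U_i,\sigma_i)$, every polynomial-size circuit has correlation with $\sigma_1\cdots\sigma_k$ given $(U_1,\dots,U_k)$ at most $\eta^k$ plus a term negligible on $\Lambda$.
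\end{fact}

\subsection{Proof of Lemma~\ref{lem:perc}}

Fix $q\in[\frac12,q_+]$ and put $\mu\coloneqq2q\in[1,1+\frac1m]$. Consider the branching process with $Z_0\sim\mathrm{Bernoulli}(q)$ and $Z_{j+1}\sim\mathrm{Binomial}(2Z_j,q)$ given $Z_j$. We have $\E Z_j=q\mu^j$ and
\[
\E Z_{j+1}^2=\mu^2\,\E Z_j^2+q(1-q)\mu^{j+1}.
\]
Dividing by $\mu^{2j+2}$ and summing gives, for $j\le m$,
\begin{equation}\label{eq:second}
\E Z_j^2\le\mu^{2j}(q+j/4)\le e^2(1+m/4)\le10m.
\end{equation}
For $q=\frac12$, the Cauchy--Schwarz inequality and the first bound in~\eqref{eq:second} give
\[
\Prob(Z_m>0)\ge\frac{(\E Z_m)^2}{\E Z_m^2}\ge\frac1{m+2}\ge\frac1{3m}.
\]

Now choose all successors independently and uniformly, and explore the graph and $O_q$ one layer at a time. Suppose that no collision has occurred through layer $j$ and that $Z$ strings of length $j$ are alive. Their endpoints are distinct, so the endpoints of their $2Z$ extensions are independent and uniform. Two of these coincide with probability at most $2Z^2/W$. If none do, the number of alive extensions is $\mathrm{Binomial}(2Z,q)$.

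We can therefore couple the numbers of alive strings with $(Z_j)$ until the first collision. By~\eqref{eq:second}, a collision has probability at most $20m^2/W=1/(25m)$. Applying this at $q=\frac12$ and at $q=q_+$, and averaging over the graph, we get
\[
\E[\alpha-\beta]\ge\Big(\frac1{3m}-\frac1{25m}\Big)-\frac1{25m}\ge\frac1{4m}.
\]
Some graph attains at least this average.\qed

\subsection{Proof of Lemma~\ref{lem:reveal}}

For (i), the root's string contains the label for its input $1$. Given $L_{v(u)}[1u]$ for a proper prefix $u$ of $w$, evaluating $B_{v(u)}$ gives the labels for the next prefix. The last evaluation gives the ciphertext.

For (ii), note that each vertex is the endpoint of at most one reached string. We process the vertices of $O$ in order of increasing layer. At vertex $v$, we replace $C_v$ by a constant circuit of the same dimensions. Its value is $C_v(1u)$ if $v=v(u)$ for a reached string $u$, and $\bm0$ otherwise.

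Consider the step at $v$. Apart from the garbling of $C_v$, the table $L_v$ can enter $(B_{v'})_{v'\in O}$ only through the label appended at the root, or through predecessors of $v$ that lie in $O$. Those predecessors have already been processed. One that is the endpoint of no reached string now stores $\bm0$. One that is the endpoint of a reached string $u'$ stores $L_v[1u'b]$ for each $b$ with $v(u'b)=v$, and such a string $u'b$ is itself reached. There are thus two cases.
\begin{itemize}[leftmargin=1.5em]
\item If $v=v(u)$ for a reached $u$, the rest of the output depends on $L_v$ only through $L_v[1u]$. The old and new circuits agree at $1u$.
\item Otherwise, the rest of the output does not depend on $L_v$. The old and new circuits agree on any input that starts with $0$.
\end{itemize}
Fix all other label tables and the encryption coins, which fixes both circuits. In either case, the whole output can be generated efficiently from the garbled circuit at $v$ and the labels of one input on which the two circuits agree. By Fact~\ref{fact:garble}(iii), the step is indistinguishable.

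After the last step, $\sigma$ enters only through $\Enc(w,\sigma;r_{v(w)})$ for $w\in\Keys(O)$. These keys have distinct endpoints, so there are at most $W$ of them and their coins are independent. The circuit $\Sim$ lists the reached strings layer by layer, samples the label tables, garbles the constant circuits using the given ciphertexts in the last layer, and appends the root's label if the root is in $O$.\qed

\subsection{Proof of Lemma~\ref{lem:bits}}

Put $\delta\coloneqq1/(8m)$ and $d\coloneqq\lceil\log_2(1/\delta)\rceil$. Every value of a $\mathrm{Binomial}(M,p)$ variable has probability at most $1/\sqrt{Mp(1-p)}$. We take $M\coloneqq\lceil(n+2d)^2/(\delta^2p(1-p))\rceil$, so that $|J|$ falls in any given set of $n+2d$ integers with probability at most $\delta$.

Let $t_1$ be the largest integer with $\Prob(|J|\ge t_1)\ge\frac12+\delta$. Then $\Prob(|J|\le t_1)>\frac12-\delta>\delta$, so $t_1\ge n+2d$. Set $t\coloneqq t_1-n-d$.

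Call $J$ \emph{exceptional} if $|J|\ge t_1$ and the vertex is not readable, or if $|J|\le t-d$ and the vertex is not hidden. A uniform binary matrix whose two dimensions differ by at least $d$ fails to have full rank with probability at most $2^{-d}\le\delta$. Averaging over a uniform $G$, we find a $G$ for which $J$ is exceptional with probability at most $\delta$. For this $G$,
\begin{align*}
\Prob(\text{readable})&\ge\Prob(|J|\ge t_1)-\delta\ge\tfrac12,\\
\Prob(\text{exposed})&\le\Prob(|J|>t_1)+\Prob(t-d<|J|\le t_1)+\delta\le\tfrac12+3\delta\le q_+.
\end{align*}
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use Algorithm~\ref{alg:data}, which is a polynomial-size circuit once the graph and $G$ are fixed. Let $O_i$ be the set of exposed vertices in copy $i$. These sets depend only on the mask. Vertices are exposed independently, with a common probability $q\le q_+$. The path of a string $w\in\{0,1\}^m$ has $m+1$ distinct vertices, so
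\begin{equation}\label{eq:mass}
\Prob\big(w\in\Keys(O_i)\big)=q^{m+1}\le e\,2^{-m}.
\end{equation}

By Lemma~\ref{lem:bits} and monotonicity, the readable vertices of a copy have a key with probability at least $\alpha$, and $O_i$ collides with probability at most $\beta$. The copies are independent, and $(\alpha-\beta)/2\ge1/(8m)$ by Lemma~\ref{lem:perc}. Since $2R/(8m)^2=\lambda$, Hoeffding's inequality gives
\begin{equation}\label{eq:counts}
\Prob(\text{fewer than $\tau$ copies have a readable key})\le e^{-\lambda},
\qquad
\Prob(\text{at least $\tau$ sets $O_i$ collide})\le e^{-\lambda}.
\end{equation}

\paragraph{Separate predictors.}
Algorithm~\ref{alg:predict} has size at most $s$, for a polynomial $s$ that does not depend on the mask. Let $\xi(w)\coloneqq\sum_b\Prob(\Dec_w(\Enc(w,b))\ne b)$, whose average over uniform $w$ is negligible. The keys $w_i$ depend only on the mask, so they are independent of the encryption coins. Each belongs to $\Keys(O_i)$. By~\eqref{eq:mass}, \eqref{eq:counts}, and a union bound over the bits of the shares,
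\[
\esep(s)\le e^{-\lambda}+\nu\sum_{i=1}^R\E\sum_{w\in\Keys(O_i)}\xi(w)
\le e^{-\lambda}+e\nu R\;\E_w\,\xi(w),
\]
which is negligible on $\Lambda$.

\paragraph{Shared models.}
Fix a polynomial-size shared model $H$. We change the experiment three times and track the probability that $H$ predicts $y$. Given the mask, the sets $O_i$ are computed by Gaussian elimination. Exploring a copy layer by layer, and stopping at the first collision, either finds a collision or lists all its keys in polynomial time. Each experiment below can therefore be run efficiently from the mask.

\emph{Step 1: remove the hidden strings.} We replace $B_{i,v}$ by zeros for each hidden vertex. The observed bits of that vertex are uniform in either case, so the law of $(z,y)$ does not change.

\emph{Step 2: simulate the copies without collisions.} For each noncolliding $O_i$, we generate the exposed strings as $\Sim(O_i,(\Enc(w,\sigma_i))_{w\in\Keys(O_i)})$. Fix the mask, the label, and the shares, and apply Lemma~\ref{lem:reveal}(ii) to one copy at a time. This changes the success probability negligibly.

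\emph{Step 3: remove their shares.} In those copies, we replace each $\Enc(w,\sigma_i)$ by $\Enc(w,0^\nu)$. We cannot fix the mask in this step, because the scheme is secure only for a random key. Moreover, the keys of one copy are dependent, as they may share long prefixes.

We again proceed one copy at a time, with the label and the shares fixed. Let $\Delta_i$ be the resulting decrease in success probability at copy $i$. Define a distinguisher $A$, which receives a key $w$ and a ciphertext $c$, as follows.
\begin{enumerate}[nosep]
\item Sample the mask conditioned on all vertices of the path of $w$ in copy $i$ being exposed.
\item If $O_i$ collides, output $0$.
\item Otherwise, use $c$ as the ciphertext for $w$. For the other keys $w'\in\Keys(O_i)$, encrypt $0^\nu$ if $w'<w$ lexicographically, and $\sigma_i$ if $w'>w$.
\item Generate the other copies as in the current hybrid, and output $1$ if $H$ predicts $y$.
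\end{enumerate}
For a fixed mask with $O_i$ colliding, the two hybrids coincide. For a fixed mask with $O_i$ noncolliding, switch the ciphertexts in lexicographic order. This writes the difference between the hybrids as a telescoping sum with one term for each $w\in\Keys(O_i)$. The event $w\in\Keys(O_i)$ is exactly the one on which $A$ conditions. Averaging over the mask thus gives
\begin{equation}\label{eq:spine}
\Delta_i=\sum_{w\in\{0,1\}^m}q^{m+1}\,
\E\big[A(w,\Enc(w,\sigma_i))-A(w,\Enc(w,0^\nu))\big].
\end{equation}
By~\eqref{eq:mass}, $|\Delta_i|$ is at most $e$ times the advantage of $A$ for a \emph{uniform} key.

To implement the first line of $A$, draw two local masks in advance for each vertex, one unconditioned and one conditioned on exposure. Use the second on the path of $w$ in copy $i$, and the first elsewhere. These draws are independent of $(w,c)$ and can be fixed. Hence $A$ has polynomial size, and $\Delta_i$ is negligible.

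After Step 3, given the mask, $z$ is a randomized function of the shares of the colliding copies alone. By~\eqref{eq:counts}, there are fewer than $\tau$ of these except with probability $e^{-\lambda}$, and then $z$ is independent of $y$. The success probability is now at most $\frac12+e^{-\lambda}$. Taking $H$ to be optimal at size $S$ shows that $\frac12-\esh(S)$ is negligible on $\Lambda$.

\paragraph{Subexponential security.}
The argument bounds the advantage of a shared model of any size $S$ by $e^{-\lambda}$ plus a fixed polynomial times the best advantage of circuits of size $S+\mathrm{poly}(\lambda)$ against the encryption or the garbling. Under the stronger hypothesis both are subexponentially secure. Since $K\le\mathrm{poly}(\lambda)$, the last claim follows for sufficiently small $c'$.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}

We first find a predictor of fixed polynomial size whose residual is nearly uncorrelated with all polynomial-size circuits, including much larger ones.

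\begin{lemma}[Unpredictable residual]\label{lem:residual}
Let $(z,b)$ be a sequence of random pairs, with $z$ of polynomial length and $b\in\{0,1\}$. Let $\Lambda_0$ be infinite and let $\eta<1$ be a fixed power of $1/2$. There are an infinite $\Lambda\subseteq\Lambda_0$ and a polynomial-size circuit $g$, with dyadic values in $[0,1]$, such that every polynomial-size $\{-1,0,1\}$-valued circuit $T$ satisfies $|\E[(b-g(z))T(z)]|\le\eta$ for all large $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
For $c=1,2,\dots$, let $\ell_c(\lambda)$ be the least value of $\E(b-g(z))^2$ over circuits of size at most $\lambda^c$ whose output is a binary expansion of a number in $[0,1]$. By a diagonal argument, there is an infinite $\Lambda\subseteq\Lambda_0$ along which $\ell_c(\lambda)$ has a limit $\ell_c$ for every $c$. The numbers $\ell_c$ decrease to some $\ell_\infty\ge0$. Fix $c$ with $\ell_c-\ell_\infty<\eta^2$, and let $g$ attain $\ell_c(\lambda)$.

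Suppose that some $T$ violates the claim for infinitely many $\lambda\in\Lambda$. Changing its sign if needed, we have $\E[(b-g)T]>\eta$ for these $\lambda$. Clipping $g+\eta T$ to $[0,1]$ gives a polynomial-size circuit with squared error at most $\ell_c(\lambda)-2\eta^2+\eta^2$. Thus $\ell_{c'}\le\ell_c-\eta^2<\ell_\infty$ for some $c'$, a contradiction.
\end{proof}

\paragraph{A residual that the separate predictors can predict.}
Since the problem is not shareable, there are a polynomial $s$ and an $\varepsilon\in(0,1)$ such that, for each $c$, we have $\esh(\lambda^c)>\esep(s)+\varepsilon$ for infinitely many $\lambda$. Choose an increasing sequence containing one such $\lambda$ for each $c$, and call it $\Lambda_0$. Round each $p_k$ down to a multiple of $2^{-\lambda}$, which changes any error probability by at most $K2^{-\lambda}$. From now on we use the rounded probabilities. For every polynomial $S$ and all large $\lambda\in\Lambda_0$,
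\begin{equation}\label{eq:gap}
\esh(S)\ge\esep(s)+\varepsilon/2.
\end{equation}

Put $a\coloneqq\varepsilon/(2|\mathcal Y|)$, and let $\eta\le a^2/8$ be a power of $1/2$. Apply Lemma~\ref{lem:residual} to $b=\one\{y=j\}$ for each $j\in\mathcal Y$ in turn, passing to a subset each time. This gives circuits $g_j$ and a single infinite set $\Lambda\subseteq\Lambda_0$.

Let $H(z)$ be a class that maximizes $g_j(z)$. This is a polynomial-size shared model. Let $h(z)$ be the output of the best size-$s$ predictor for the mask in $z$, and set $\phi_j(z)\coloneqq\one\{h(z)=j\}-\one\{H(z)=j\}$. By the choice of $H$, we have $\sum_jg_j(z)\phi_j(z)\le0$. By~\eqref{eq:gap}, we have $\sum_j\E[\one\{y=j\}\phi_j(z)]\ge\varepsilon/2$. Hence, for each large $\lambda\in\Lambda$, some class $j$ satisfies
\begin{equation}\label{eq:signal}
a_\lambda\coloneqq\E\big[(\one\{y=j\}-g_j(z))\,\phi_j(z)\big]\ge a.
\end{equation}
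We fix this $j$.

\paragraph{A weak scheme.}
The key $w$ consists of $K$ uniform $\lambda$-bit integers $w_k$. It defines the mask $\I\coloneqq\{k\colon w_k<2^\lambda p_k\}$. To encrypt a sign $\sigma$, sample $(\x,y)$ using Assumption~\ref{ass:sample}, draw a sign $\zeta$ with conditional mean $\one\{y=j\}-g_j(z)$, and send
\[
(\x_\I,\ \theta),\qquad\text{where }\theta\coloneqq\sigma\zeta.
\]
The decoder for $w$ outputs the score $\theta\phi_j(z)\in\{-1,0,1\}$. It needs only $H$ and the separate predictor for this one mask, so its size is bounded by a fixed polynomial. By~\eqref{eq:signal}, for either message the score has mean $\sigma a_\lambda$ over the key and the coins.

For security, let $\sigma$ be uniform and let $T$ be a polynomial-size $\{\pm1\}$-valued circuit. Given $\I$, the key is independent of $(\x,y,\zeta,\sigma)$ and has independent coordinates. It can be regenerated from $\I$ by drawing in advance, for each $k$, one value of $w_k$ for each possible status of client $k$. After fixing these draws, we may assume that $T$ sees only $(z,\theta)$. As $\theta$ is uniform and independent of $(z,\zeta)$,
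\[
\E[\sigma T(z,\theta)]
=\E\Big[(\one\{y=j\}-g_j(z))\,\frac{T(z,1)-T(z,-1)}2\Big].
\]
By Lemma~\ref{lem:residual}, the correlation of $T$ is at most $\eta$ for all large $\lambda\in\Lambda$.

\paragraph{Amplification.}
We transform the scheme three times. Every copy uses its own independent key, so the combined key stays uniform.

First, let $k\coloneqq\lceil\log_2\lambda\rceil$. Write the message as a product of $k$ otherwise uniform signs, encrypt each, and multiply the scores. The new score lies in $[-1,1]$ and has mean $\sigma a_\lambda^k$. By Fact~\ref{fact:xor}, any polynomial-size circuit has correlation at most $\eta^k$ plus a negligible term.

Second, encrypt the same message $N\coloneqq\lceil2\lambda a^{-2k}\rceil$ times, and decode by the sign of the total score. Since $a$ is constant, $N$ is polynomial. By Hoeffding's inequality, the decoding error is at most $\exp(-Na^{2k}/2)\le e^{-\lambda}$. By a hybrid argument, the correlation is at most a negligible term plus
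\[
N\eta^k\le3\lambda\,8^{-k}\le3\lambda^{-2},
\]
and so it is below $1/2$ for all large $\lambda\in\Lambda$.

Third, write the message as a product of $\lambda$ otherwise uniform signs, encrypt each with the second scheme, and multiply the decoded signs. The decoding error is at most $\lambda e^{-\lambda}$. By Fact~\ref{fact:xor}, the correlation is at most $2^{-\lambda}$ plus a negligible term. For a uniform message, the correlation of a circuit equals the difference between its acceptance probabilities on the two messages, in absolute value. The final scheme therefore satisfies Definition~\ref{def:uke} on $\Lambda$.\qed

\end{document}
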